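# Early Stopping as Boundary Erosion in Gaussian Process Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent can sample from Gaussian process posteriors at scale, but it is rarely run to convergence. Its error has been observed to collect in an *extrapolation region* just outside the data. We compute this error, with exact constants, for Matérn-$\nu$ kernels and inputs that fill a smooth domain in $\mathbb R^d$. Outside the domain, stopping after $t$ steps has the same leading-order effect as deleting a boundary layer of explicit thickness from the observed region. The resulting mean squared error has order $t^{-1/(4\nu+2d)}$, compared with $t^{-2\nu/(4\nu+2d)}$ inside the domain. The extrapolation region therefore dominates when $\nu>1/2$, and the picture reverses when $\nu<1/2$. We also determine the worst-case rate over all of input space. It is fastest for the exponential kernel and deteriorates as the kernel becomes smoother.

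## 1 Introduction

Gaussian processes are widely used for sequential decision-making, where important predictions are often made away from the data. Computing these predictions exactly requires solving a large linear system. Lin et al. [1] proposed solving it by stochastic gradient descent (SGD), and found that the resulting samples are useful long before the optimizer converges. They explained this by splitting input space into three parts. In the *interpolation region*, on the data, SGD is fast. In the *prior region*, far from the data, there is nothing to compute. What remains is the *extrapolation region*, where they observed the largest errors.

Existing theory concentrates on the interpolation region. The bounds of [1], and the condition-number-free bounds of Rathore et al. [2] for sketch-and-project, control the error along leading eigendirections of the kernel matrix. Analyses of early stopping and ridge regression [3, 4, 5] measure error on the support of the inputs. Recent work studies variance inflation at boundaries [6] and extrapolation with finite feature maps [7], but not the error of the solver.

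The extrapolation region depends on the small eigenvalues, about which the available bounds say little. For instance, the pointwise bound of [1] sums over the whole spectrum with weights $\lambda_i^{-1/2}$. This leads us to ask: *How large is the error in the extrapolation region, what shape does it have, and is it always the largest error?*

We answer these questions for Matérn kernels of every smoothness and in every dimension. (i) We find the leading term of the error of minibatch, random-feature SGD, both inside and outside the data. (ii) We show that, seen from outside, early stopping erodes the boundary of the observed region. (iii) We obtain matching upper and lower bounds on the worst-case error over $\mathbb R^d$, with a phase transition at $\nu=1/2$. (iv) We derive the corresponding law for the exact posterior variance, which gives a lower bound for other stochastic solvers.

## 2 Pathwise Conditioning under Infill Asymptotics

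Let $\nu>0$ and $s=\nu+d/2$. We use the Matérn kernel
$$k(x,x')=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\xi\cdot(x-x')}(1+|\xi|^2)^{-s}\,d\xi,\qquad \kappa=k(x,x).$$
Other amplitudes and length scales reduce to this case by rescaling.

Let $\Omega\subset\mathbb R^d$ be a bounded open set with $C^\infty$ boundary, inward unit normal $\mathsf n$, and surface measure $dS$. Write $\Omega^{\mathrm e}=\mathbb R^d\setminus\overline\Omega$. The inputs $\mathbf x=(x_1,\dots,x_N)$ are drawn independently from a density $p$ on $\Omega$ that is continuous and positive on $\overline\Omega$. The labels $\mathbf y$ are values of $f\sim\mathrm{GP}(0,k)$ with independent $\mathrm N(0,\sigma^2)$ noise, where $\sigma>0$ is fixed. We write $K$ for the kernel matrix and $K_x$ for the row vector $[k(x,x_i)]_i$.

### 2.1 Sampling with Stochastic Gradient Descent

Pathwise conditioning [8] writes a posterior sample as a prior sample, plus the posterior mean, minus an uncertainty reduction term. Following [1], each of the last two terms equals $K_xw^*$, where
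$$w^*=\arg\min_w\ \frac{1}{2\sigma^2}|a-Kw|^2+\frac12(w-\boldsymbol\delta)^TK(w-\boldsymbol\delta)=(K+\sigma^2I)^{-1}(a+\sigma^2\boldsymbol\delta).$$
For the mean, $(a,\boldsymbol\delta)=(\mathbf y,0)$. For the uncertainty reduction term, $a$ is the prior sample evaluated at $\mathbf x$, and $\boldsymbol\delta\sim\mathrm N(0,\sigma^{-2}I)$ is independent of it. Our results hold for both problems.

Starting from $w_0=0$, SGD iterates
$$w_{j+1}=w_j-\eta\Big[\frac{N}{\sigma^2D}\sum_{i\in B_j}K_{x_i}^T(K_{x_i}w_j-a_i)+\widehat K_j(w_j-\boldsymbol\delta)\Big],\qquad \eta=\frac{\gamma\sigma^2}{N^2}.\tag{1}$$
Here $B_j$ consists of $D\ge1$ independent uniform indices. The matrix $\widehat K_j$ is positive semidefinite, has mean $K$, and has norm at most $2\kappa N$, as random Fourier feature estimates do. All these draws are independent of each other and of $(a,\boldsymbol\delta)$.

We fix $0<\gamma\le\gamma_0$, where $\gamma_0$ depends only on $\kappa$ and $\sigma$. This is within a constant factor of the stability limit. The output is the Polyak average $\bar w_t=t^{-1}\sum_{j=1}^tw_j$, whose error is
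$$e_t(x)=K_x(\bar w_t-w^*),\qquad \mathcal E_t(x)=\mathbb E[e_t(x)^2\mid\mathbf x].$$

This also controls the 2-Wasserstein distance between marginals that is plotted in [1]. Comparing means shows that its expected square is at least $\mathcal E_t(x)$ for the mean problem. Using the same prior sample on both sides shows that it is at most the sum of $\mathcal E_t(x)$ over the two problems.

Throughout, we take
$$N\to\infty,\qquad t\to\infty,\qquad t/N^2\to0,\qquad\text{and set}\quad \tau=(\gamma t)^{-1/2}.\tag{2}$$
This allows anything from a fraction of one pass over the data to many passes. The symbol $o_P$ refers to the randomness of the inputs.

### 2.2 The Noiseless Limit

For $U\subset\mathbb R^d$, let $\mu_U$, $k_U$ and $v_U$ be the posterior mean, covariance and variance given exact observations of $f$ on all of $U$. For $x\in\Omega^{\mathrm e}$ and $z\in\partial\Omega$, define the *boundary influence*
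$$b_x(z)=\Gamma(s+1)\lim_{r\downarrow0}\,r^{-s}\,k_\Omega\big(x,\,z-r\,\mathsf n(z)\big).$$
Lemma 7 shows that this limit exists and is smooth in $z$. It depends only on $k$ and $\Omega$.

## 3 The Geometry of the Error

We now state our results. Proofs are given in the appendices. For $0<\alpha<1$, let
$$\mathcal I(\alpha)=\int_0^\infty\Big(\frac{1-e^{-u^2}}{u^2}\Big)^2u^{\alpha-1}\,du=(2^{1-\alpha/2}-1)\,\Gamma(\alpha/2-2).$$

### 3.1 Pointwise Error

**Theorem 1.** *Assume (2).*

*(a) For $x\in\Omega$,*
$$\mathcal E_t(x)=(1+o_P(1))\,\frac{|\mathbb S^{d-1}|\,\mathcal I(\nu/s)}{2s(2\pi)^d}\Big(\frac{\tau}{p(x)}\Big)^{\nu/s}.$$

*(b) For $x,x'\in\Omega^{\mathrm e}$,*
$$\mathbb E[e_t(x)e_t(x')\mid\mathbf x]=\int_{\partial\Omega}b_x\,b_{x'}\,\rho_t\,dS+o_P(\tau^{1/(2s)}),\qquad \rho_t(z)=\frac{\mathcal I(1/(2s))}{\pi}\Big(\frac{\tau}{p(z)}\Big)^{1/(2s)}.$$

*(I) The Interpolation Region.* Here the error is local and has order $t^{-2\nu/(4\nu+2d)}$. This is what the classical equivalent-kernel approximation [9] would suggest.

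*(II) The Extrapolation Region.* Here the error has order $t^{-1/(4\nu+2d)}$, and its covariance is that of white noise on $\partial\Omega$ propagated by $b_x$. The input density enters only through its boundary values. For a given $\gamma$, the leading term does not depend on the noise variance or the batch size.

The gap between the two rates can be large. For the Matérn-3/2 kernel with $d=3$, halving the mean squared error asymptotically takes $16$ times as many steps inside the data, and $4096$ times as many outside it.

### 3.2 Early Stopping as Erosion

For a small positive function $\rho$ on $\partial\Omega$, define the *eroded domain*
$$\Omega_\rho=\Omega\setminus\{z+r\,\mathsf n(z):z\in\partial\Omega,\ 0<r\le\rho(z)\}.$$

**Proposition 2.** *Let $x,x'\in\Omega^{\mathrm e}$.*

*(a) If $\rho$ is continuous and positive, then as $h\to0$,*
$$\mathbb E\big[(\mu_{\Omega_{h\rho}}-\mu_\Omega)(x)\,(\mu_{\Omega_{h\rho}}-\mu_\Omega)(x')\big]=h\int_{\partial\Omega}b_x\,b_{x'}\,\rho\,dS+o(h).$$

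*(b) We have $\int_{\partial\Omega}b_x^2\,dS\ge|\nabla v_\Omega(x)|$, and the right side is positive for almost every $x\in\Omega^{\mathrm e}$.*

Part (a) is a Hadamard variational formula. Formulas of this type are known for fractional Laplacians $(-\Delta)^s$ with $0<s<1$ [10, 11], and [11] also represents the gradient of the Robin function by a boundary integral.

Comparing part (a) with Theorem 1 gives our main conclusion: *outside the data, the error of early-stopped SGD has the same leading-order covariance as the error caused by discarding a boundary layer of thickness $\rho_t$.* Part (b) shows that this leading term is nonzero almost everywhere.

For an explicit example, let $d=1$, let $s$ be an integer, and let $\Omega=(-1,0)$. Put $\varphi_s(r)=r_+^{s-1}e^{-r}/\Gamma(s)$. Then $f$ is the convolution of $\varphi_s$ with white noise, and $(f,\dots,f^{(s-1)})$ is Markov. For $x>0$, this gives $k_\Omega(x,x')=\int_0^\infty\varphi_s(x-r)\varphi_s(x'-r)\,dr$. Thus $b_x(0)=\varphi_s(x)$ and $b_x(-1)=0$, so
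$$\mathcal E_t(x)=(1+o_P(1))\,\rho_t(0)\,\varphi_s(x)^2.$$
The limiting profile peaks at distance $\nu-1/2$ from the data. For the Matérn-3/2 kernel in its usual parametrization, this is $1/\sqrt3$ length scales.

### 3.3 Worst-case Error

**Theorem 3.** *Under (2), there are constants $0<c<C$ such that, with probability tending to one,*
$$c\,t^{-\min(1,2\nu)/(4\nu+2d)}\ \le\ \sup_{x\in\mathbb R^d}\mathcal E_t(x)\ \le\ C\,t^{-\min(1,2\nu)/(4\nu+2d)}.$$

SGD therefore converges uniformly in space, at a rate that does not depend on $N$. For $\nu>1/2$, the worst-case order is attained at almost every point outside the data, and at no fixed point of $\Omega$. This confirms the picture in [1].

For $\nu<1/2$, the picture reverses. The error at any fixed point outside the data is then negligible compared with the error at any fixed point of $\Omega$. The exponent is largest at $\nu=1/2$ and tends to zero as $\nu\to\infty$.

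### 3.4 The Exact Posterior and Other Solvers

Let $v_n$ be the exact posterior variance given the first $n$ noisy observations.

**Theorem 4.** *For $x\in\Omega^{\mathrm e}$, as $n\to\infty$,*
$$v_n(x)-v_\Omega(x)=\frac{1}{\sin(\pi/(2s))}\int_{\partial\Omega}b_x^2\Big(\frac{\sigma^2}{np}\Big)^{1/(2s)}dS+o_P(n^{-1/(2s)}).\tag{3}$$
*Let $n=o(N)$, and consider any algorithm that sees all $N$ inputs but only $n$ labels, at indices chosen independently of the data. Given $\mathbf x$, its mean squared distance from the full posterior mean at $x$ is at least the right side of (3). The exact posterior mean for those $n$ observations attains this bound.*

To leading order, $t$ steps of (1) are therefore as accurate outside the data as exact inference on a random subset of size proportional to $\sqrt t$. Momentum, or the dual objective of [12], can at best double the exponent while only $o(N)$ labels have been read through uniform minibatches.

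## 4 Conclusion

In this work, we computed the error that early-stopped SGD leaves in a Matérn Gaussian process posterior. Outside the data, this error behaves like an erosion of the boundary, and it dominates the interior error exactly when $\nu>1/2$.

Our results are asymptotic, and they average over labels drawn from the model, whereas the bounds in [1, 2] hold for fixed labels. The exact constants are for SGD without momentum or clipping, on a smooth domain. We do not treat domains with corners or the squared exponential kernel, and we have not tested numerically how quickly the asymptotics set in.

## A From SGD to a Spectral Measure

Let $A=(1-\Delta)^s$. The reproducing kernel Hilbert space of $k$ is $H=H^s(\mathbb R^d)$, with $\|u\|=\|A^{1/2}u\|_{L^2}$. Write $k_x=k(x,\cdot)$, and let $P_U$ be the projection onto the closed span of $\{k_x:x\in U\}$. Set
$$P=P_\Omega,\qquad g_x=Pk_x,\qquad G_x=k_x-g_x=k_\Omega(x,\cdot).$$

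The kernel of $P$ consists of the functions vanishing on $\Omega$. So, for $g\in PH$, the value $\langle g,u\rangle$ depends only on $u|_\Omega$. By Stein's extension theorem [13] and interpolation, each $u\in H$ agrees on $\Omega$ with some $\tilde u$ satisfying
$$\|\tilde u\|\le C\|u\|,\qquad \|\tilde u\|_{L^2}\le C\|u\|_{L^2(\Omega)}.\tag{4}$$

Define $T=\int_\Omega k_x\otimes k_x\,p(x)\,dx$ and $\widehat T=N^{-1}\sum_ik_{x_i}\otimes k_{x_i}$. Both vanish on $\ker P$. For $g\in PH$ and $\tau>0$, put
$$Q_\tau(g)=\tau\langle g,(T+\tau)^{-1}g\rangle=\sup_{u\ne0}\frac{\langle g,u\rangle^2}{\|u\|^2+\tau^{-1}\int_\Omega u^2p}.$$
Let $m_g$ be the spectral measure of $\widehat T$ at $g$, and put $\widehat Q_\tau(g)=\int\frac{\tau}{\lambda+\tau}\,dm_g(\lambda)$.

We first show that gradient noise is of lower order. The proof bounds the noise covariance by the Hessian, an idea familiar from least-squares SGD [14].

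**Lemma 5.** *For finitely many test points $x'_l$ and coefficients $c_l$, let $g=\sum c_lg_{x'_l}$ and $e=\sum c_le_t(x'_l)$. Put*
$$\tau_N=\sigma^2/N,\qquad \omega(\lambda)=\gamma\lambda(\lambda+\tau_N),\qquad R_t(\lambda)=t^{-1}\textstyle\sum_{j=1}^t(1-\omega(\lambda))^j.$$
*Then, for all inputs in $\Omega$, all $t\ge1$, and $\tau=(\gamma t)^{-1/2}$,*
$$0\le\mathbb E[e^2\mid\mathbf x]-\int\frac{\lambda}{\lambda+\tau_N}R_t(\lambda)^2\,dm_g(\lambda)\le2\tau\,\widehat Q_\tau(g).$$
*In particular, $\mathcal E_t(x)\le(2+2\tau)\widehat Q_\tau(g_x)$.*

*Proof.* Condition on $\mathbf x$. Let $M=I-\omega(K/N)$, so that $0\preceq M\preceq I$ when $\gamma\kappa(\kappa+\sigma^2)\le1$. Write $w_j=(I-M^j)w^*+q_j$. Then $q_0=0$ and $q_{j+1}=Mq_j-\eta\zeta_j$, where the gradient noise $\zeta_j$ is centered given the past and $(a,\boldsymbol\delta)$. In both problems, $\operatorname{Cov}w^*=(K+\sigma^2I)^{-1}$.

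We show by induction that $\mathbb Eq_jq_j^T\preceq I/N$. Assume this holds at step $j$. Since $K_{x_i}(K+\sigma^2I)^{-1}K_{x_i}^T\le\kappa$ and $|K_{x_i}|^2\le N\kappa^2$, we obtain
$$\mathbb E(K_{x_i}w_j-a_i)^2\le3(2\kappa+\kappa^2+\sigma^2),\qquad \mathbb E(w_j-\boldsymbol\delta)(w_j-\boldsymbol\delta)^T\preceq3(2\sigma^{-2}+1)I.$$
Moreover, $\sum_iK_{x_i}^TK_{x_i}=K^2$ and $\mathbb E\widehat K_j^2\preceq2\kappa NK$. Hence, for some $C_0=C_0(\kappa,\sigma)$,
$$\eta^2\,\mathbb E\zeta_j\zeta_j^T\preceq C_0\eta^2\frac{N}{\sigma^4}K(K+\sigma^2I)=\frac{C_0\gamma}{N}(I-M).$$
Choose $\gamma_0$ so that also $C_0\gamma_0\le1$. Then $\mathbb Eq_{j+1}q_{j+1}^T\preceq(M^2+I-M)/N\preceq I/N$, which closes the induction.

The average of $q_1,\dots,q_t$ equals $-\frac\eta t\sum_{l=0}^{t-1}\big(\sum_{j=0}^{t-1-l}M^j\big)\zeta_l$. It is uncorrelated with $w^*$. Its covariance is at most $N^{-1}\Phi(K/N)$, where
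$$\Phi=t^{-1}\omega\min(t,1/\omega)^2=\min\big(t\omega,1/(t\omega)\big).$$

Let $K_*=\sum c_lK_{x'_l}$. For any bounded function $F$, we have $K_*F(K/N)K_*^T=N\int\lambda F\,dm_g$. Thus the bias $-K_*R_t(K/N)w^*$ contributes the stated integral, and the noise contributes at most $\int\lambda\Phi\,dm_g$. Finally, $t\omega\ge(\lambda/\tau)^2$, so both $\Phi$ and $R_t$ are at most $\min(1,\tau^2/\lambda^2)$. This gives $\lambda\Phi\le2\tau^2/(\lambda+\tau)$ and $R_t^2\le2\tau/(\lambda+\tau)$. ∎

## B The Boundary Layer

We next compute $Q_\tau(g_x)$ as $\tau\to0$. This is a large-coupling limit for the operator $A+\tau^{-1}p\mathbf 1_\Omega$. Such limits are well understood for the Laplacian [15, 16], but here $A$ has arbitrary order and is generally nonlocal. The plan is to solve a problem on a line, and then apply its solution along every normal to $\partial\Omega$.

### B.1 A Problem on the Line

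For $U\in H^s(\mathbb R)$, let $\phi=(1-\partial_r)^sU$, defined by the Fourier multiplier $(1-i\xi)^s$. Then
$$\|\phi\|_{L^2}=\|U\|_{H^s},\qquad U(r)=\int_0^\infty\varphi_s(r')\phi(r+r')\,dr',$$
where $\varphi_s(r)=r_+^{s-1}e^{-r}/\Gamma(s)$ as before. By the Paley–Wiener theorem, $U$ vanishes on $(\ell,\infty)$ if and only if $\phi$ does. Define
$$LU=\int_0^\infty e^{-r}\phi(r)\,dr=\big((1-\partial_r)^{s-1}U\big)(0).$$
As a distribution, $L$ has Fourier transform $(1+i\xi)^{s-1}$. It is supported in $[0,\infty)$ and equals $r^{-s}e^{-r}/\Gamma(1-s)$ for $r>0$.

We use two energies, both nonincreasing in $\ell>0$:

- *Penalized:* $F_\ell(U)=\|U\|_{H^s}^2+\big(\ell\sin\frac{\pi}{2s}\big)^{-2s}\int_0^\infty U^2$.
- *Eroded:* $F_\ell(U)=\|U\|_{H^s}^2$ if $U$ vanishes on $(\ell,\infty)$, and $F_\ell(U)=\infty$ otherwise.

**Lemma 6.** *In both cases, $\|U\|_{L^2(0,\infty)}^2\le C\ell^{2s}F_\ell(U)$. As $\ell\to0$,*
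$$\max_{F_\ell(U)=1}(LU)^2=(1+o(1))\,\ell,$$
*and the maximizers converge weakly to zero in $H^s(\mathbb R)$.*

*Proof.* In the eroded case, the first claim follows from Young's inequality and $\int_0^\ell\varphi_s\le C\ell^s$. The maximizer has $\phi$ proportional to $e^{-r}\mathbf 1_{[0,\ell]}$, which gives the other claims.

In the penalized case, the first claim is immediate. For the second, we use a Wiener–Hopf calculation like the one behind the Yovits–Jackson filtering formula [17]. Let $h=\ell\sin\frac\pi{2s}$. We may take $\phi=0$ on $(-\infty,0)$. Let $V$ be convolution with $\varphi_s$ on $L^2(0,\infty)$, so that $U=V^*\phi$ on $(0,\infty)$. Writing $\mathsf e(r)=e^{-r}$, the maximum equals
$$\langle\mathsf e,(I+h^{-2s}VV^*)^{-1}\mathsf e\rangle=\|\mathsf e\|^2-\langle V^*\mathsf e,(h^{2s}+V^*V)^{-1}V^*\mathsf e\rangle.$$

The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space of the right half-plane. There, $V$ is multiplication by the outer function $V(\zeta)=(1+\zeta)^{-s}$, and $\mathsf e$ is the reproducing kernel at $\zeta=1$, with $\|\mathsf e\|^2=1/2$.

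Let $W$ be the outer function with $|W|^2=h^{2s}+|V|^2$ on the imaginary axis. Then $h^{2s}+V^*V=W^*W$. Reproducing kernels are eigenvectors of adjoints of multipliers, so the maximum is $\frac12(1-|V(1)/W(1)|^2)$. By the Poisson formula and the substitution $\xi=u/h$,
$$\log\Big|\frac{W(1)}{V(1)}\Big|^2=\frac1\pi\int_{\mathbb R}\frac{\log(1+h^{2s}(1+\xi^2)^s)}{1+\xi^2}\,d\xi=\frac h\pi\int_{\mathbb R}\frac{\log(1+(h^2+u^2)^s)}{h^2+u^2}\,du.$$
Since $s>1/2$, dominated convergence applies. The last integral tends to $\int_{\mathbb R}u^{-2}\log(1+|u|^{2s})\,du=2\pi/\sin\frac\pi{2s}$, so the maximum is $(1+o(1))\ell$.

Finally, the maximizers satisfy $\|V^*\phi\|\le h^s$. Since $V^*$ is injective, their only weak limit point is zero. ∎

### B.2 The Singular Part of the Predictor

Near $\partial\Omega$, we use coordinates $(z,r)\mapsto z+r\,\mathsf n(z)$, so that $r>0$ inside $\Omega$. The volume element is $J\,dS\,dr$, with $J=1$ at $r=0$. Below, $\chi=\chi(r)\in[0,1]$ is a smooth cutoff that equals one near $r=0$ and is supported in a thin collar. We use two published results.

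**Result A** ([18, Theorem 4, equation (7)]). *Let $U$ be a bounded smooth open set, and let $u\in H^s(\mathbb R^d)$ be supported in $\overline U$. If $(Au)|_U\in C^\infty(\overline U)$, then near $\partial U$ the function $u/\operatorname{dist}(\cdot,\partial U)^s$ is smooth up to the boundary.*

**Result B** ([19, Section 18.2, Theorem 18.2.12]). *Suppose that, near $\partial\Omega$ and modulo smooth functions, $u=\frac1{2\pi}\int e^{ir\xi}\mathsf a(z,\xi)\,d\xi$, where the amplitude $\mathsf a$ is a symbol of order $m$. Then $Au$ has the same form, with amplitude $(1+\xi^2)^s\mathsf a(z,\xi)$ modulo symbols of order $m+2s-1$.*

**Lemma 7.** *For $x\in\Omega^{\mathrm e}$, the function $b_x$ is well defined and smooth. For all $u\in H$,*
$$\langle g_x,u\rangle=\int_{\partial\Omega}b_x(z)\,L[(\chi u)(z,\cdot)]\,dS+\mathcal R(u),\qquad |\mathcal R(u)|\le C\|u\|_{L^2(\Omega)}^{\theta}\|u\|^{1-\theta},$$
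*where $\theta=\min(1,1/s)$ and $C$ may depend on $x$ and $\chi$.*

*Proof.* The distribution $Ag_x=\delta_x-AG_x$ is supported in $\overline\Omega$, and $G_x$ vanishes on $\Omega$. By elliptic regularity, $G_x$ is smooth on $\Omega^{\mathrm e}\setminus\{x\}$.

Take an exterior collar $U$ whose closure avoids $x$, and a cutoff $\chi_0$ as above such that $\chi_0G_x$ is supported in $\overline U$. On $U$ we have $A(\chi_0G_x)=-A((1-\chi_0)G_x)$. The right side is smooth near $\overline U$, because $A$ is pseudolocal. Result A therefore gives, near $r=0$,
$$G_x=b_x(z)\,\frac{(-r)_+^se^{r}}{\Gamma(s+1)}+(-r)_+^{s+1}\times(\text{a smooth function}),$$
with $b_x$ smooth.

So $G_x$ has amplitude $b_x(z)(1-i\xi)^{-s-1}$ modulo order $-s-2$. By Result B, $Ag_x$ has amplitude
$$-b_x(z)\frac{(1+i\xi)^s}{1-i\xi}\equiv b_x(z)(1+i\xi)^{s-1}\quad\text{modulo order }s-2.$$
The boundary integral in the statement is the action of the distribution $\chi J^{-1}b_xL$, which has the same leading amplitude.

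Hence $\mathcal R$ is compactly supported, is smooth away from $\partial\Omega$, and has an amplitude of order $s-2$. Since $\int(1+\xi^2)^{(s-2)+(1-s)}d\xi<\infty$, it lies in $H^{1-s}(\mathbb R^d)$. Moreover, $\mathcal R(u)$ depends only on $u|_\Omega$. Thus
$$|\mathcal R(u)|=|\mathcal R(\tilde u)|\le C\|\tilde u\|_{H^{\max(s-1,0)}},$$
and the claim follows from (4) by interpolation. ∎

### B.3 Localization

Call a sequence *null* if it converges weakly to zero in $H$. Let $\Delta_\partial$ be the Laplacian of $\partial\Omega$, taken to be zero when $d=1$. For $u$ supported in the collar, define
$$\mathcal N(u)=\int_{\partial\Omega}\|u(z,\cdot)\|^2_{H^s(\mathbb R)}\,dS,\qquad \mathcal T(u)=\int\|(-\Delta_\partial)^{s/2}u(\cdot,r)\|_{L^2}^2\,dr.$$

**Lemma 8.** *Let $u_n$ be null.*

*(a) If $\psi\in C_c^\infty$ and $0\le\psi\le1$, then $\|\psi u_n\|^2\le\|u_n\|^2+o(1)$. The same holds in $H^s(\mathbb R)$.*

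*(b) For every $\varepsilon>0$ there is $r_1>0$ such that, if all $u_n$ are supported in $\{|r|\le r_1\}$, then*
$$(1-\varepsilon)\mathcal N(u_n)-o(1)\le\|u_n\|^2\le(1+\varepsilon)\mathcal N(u_n)+C_\varepsilon\mathcal T(u_n)+o(1).$$

*Also, $\mathcal N(\chi u)\le C\|u\|^2$ for every $u\in H$.*

*Proof.* Part (a) holds because the commutator $[A^{1/2},\psi]$ is compact from $H^s$ to $L^2$.

For (b), let $A_0=(1-\partial_r^2-\Delta_\partial)^s$ on the cylinder $\partial\Omega\times\mathbb R$. On the collar, $A_0$ and $JA$ are elliptic pseudodifferential operators of order $2s$ [20], and their principal symbols agree at $r=0$. For small $r_1$, both $(1+\varepsilon)A_0-JA$ and $JA-(1-\varepsilon)A_0$ therefore have positive principal symbols on $\{|r|\le2r_1\}$.

By Gårding's inequality, their quadratic forms at $u_n$ are at least $-C\|u_n\|_{L^2}^2$. This is $o(1)$ by Rellich's theorem. Next, the inequalities $a^s\le(a+b)^s\le(1+\varepsilon)a^s+C_\varepsilon b^s$ give
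$$\mathcal N(u)\le(A_0u,u)_{L^2}\le(1+\varepsilon)\mathcal N(u)+C_\varepsilon\mathcal T(u).$$
Adjusting $\varepsilon$ proves (b). The last claim follows because $A_0$ has order $2s$. ∎

We now define the $d$-dimensional counterparts of the two energies:

- *Penalized:* $\mathcal F_h(u)=\|u\|^2+h^{-2s}\int_\Omega u^2p$. Here we set $\rho=p^{-1/(2s)}/\sin\frac\pi{2s}$.
- *Eroded:* $\mathcal F_h(u)=\|u\|^2$ if $u$ vanishes on $\Omega_{h\rho}$, and $\mathcal F_h(u)=\infty$ otherwise. Here $\rho$ is any continuous positive function.

**Proposition 9.** *Let $g=\sum c_lg_{x'_l}$ and $b=\sum c_lb_{x'_l}$, with $x'_l\in\Omega^{\mathrm e}$. In both cases, as $h\to0$,*
$$S_h:=\sup_{u\neq0}\frac{\langle g,u\rangle^2}{\mathcal F_h(u)}=h\int_{\partial\Omega}b^2\rho\,dS+o(h).$$

*Proof.* Fix a small $\varepsilon>0$. By Lemma 8 and the continuity of $pJ$, we can choose the support of $\chi$ so thin that every null family $u_h$ supported there satisfies
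$$(1-\varepsilon)\mathcal G_h(u_h)-o(1)\le\mathcal F_h(u_h)\le(1+\varepsilon)\mathcal G_h(u_h)+C_\varepsilon\mathcal T(u_h)+o(1),\tag{5}$$
where $\mathcal G_h(u)=\int_{\partial\Omega}F_{h\rho(z)}(u(z,\cdot))\,dS$.

If $\mathcal F_h(u)$ is bounded, then $\|u\|_{L^2(\Omega)}=O(h^s)$. This is clear in the penalized case. In the eroded case, it follows from Lemma 6 on each normal line and $\mathcal N(\chi u)\le C\|u\|^2$. For such $u$, the remainder in Lemma 7 is $O(h^{\min(s,1)})=o(\sqrt h)$.

*Upper bound.* Let $u_h$ be a maximizer with $\mathcal F_h(u_h)=1$. Replacing $u$ by $Pu$ preserves $u|_\Omega$ and does not increase the norm, so we may take $u_h\in PH$. Every weak limit point lies in $PH$ and vanishes on $\Omega$. Hence $u_h$ is null.

Lemma 8(a) and (5) give $\mathcal G_h(\chi u_h)\le(1-\varepsilon)^{-1}+o(1)$. Applying Lemma 7, then Lemma 6 on each normal line, then Cauchy–Schwarz, we obtain
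$$\sqrt{S_h}\le(1+o(1))\Big(h\int b^2\rho\,dS\Big)^{1/2}\mathcal G_h(\chi u_h)^{1/2}+o(\sqrt h).$$
Letting $h\to0$ and then $\varepsilon\to0$ gives the upper bound.

*Lower bound.* We may assume $b\not\equiv0$. Cut $b$ off to small disjoint patches that cover most of $\partial\Omega$. This produces finitely many $\psi_j\in C^\infty(\partial\Omega)$ with disjoint supports such that, with $\rho_j=\min_{\operatorname{supp}\psi_j}\rho$, both
$$X=\sum_j\rho_j\int b\,\psi_j\,dS\qquad\text{and}\qquad Y=\sum_j\rho_j\int\psi_j^2\,dS$$
are within $\varepsilon$ of $\int b^2\rho\,dS$.

Let $U_j$ be the maximizer in Lemma 6 for $\ell=h\rho_j$, with $LU_j>0$. Set
$$u_h(z,r)=\chi(r)\sum_j\sqrt{\rho_j}\,\psi_j(z)U_j(r).$$
The $U_j$ converge weakly to zero, so $\|\chi U_j\|_{L^2}\to0$. Hence $u_h$ is null and $\mathcal T(u_h)\to0$. Monotonicity of $F_\ell$ and Lemma 8(a) give $\mathcal G_h(u_h)\le Y+o(1)$. By (5), $\mathcal F_h(u_h)\le(1+\varepsilon)Y+o(1)$.

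Away from $r=0$, the distribution $L$ is a square-integrable function supported in $r>0$. Therefore
$$L[\chi^2U_j]=LU_j+O(h^s)=(1+o(1))\sqrt{h\rho_j}.$$
Lemma 7 now gives $\langle g,u_h\rangle=\sqrt h\,(X+o(1))$. Thus $\liminf S_h/h\ge X^2/((1+\varepsilon)Y)$, and we let $\varepsilon\to0$. ∎

The interior case is simpler.

**Proposition 10.** *For $x\in\Omega$, as $\tau\to0$,*
$$Q_\tau(g_x)=(1+o(1))\,\frac{|\mathbb S^{d-1}|}{2s(2\pi)^d}\,\frac{\pi}{\sin(\pi\nu/s)}\Big(\frac\tau{p(x)}\Big)^{\nu/s}.$$

*Proof.* Here $g_x=k_x$. Replace the penalty $\int_\Omega u^2p$ by $p(x)\int_{\mathbb R^d}u^2$. The supremum defining $Q_\tau$ then becomes
$$(2\pi)^{-d}\int\frac{d\xi}{(1+|\xi|^2)^s+p(x)/\tau},$$
which has the stated asymptotics by scaling.

The normalized maximizers of both problems are null, as in the proof above. Multiply either one by a cutoff that equals one at $x$ and has sufficiently small support. By Lemma 8(a) and continuity of $p$, the result is a competitor for the other problem with the same value at $x$ and energy at most $1+\varepsilon+o(1)$. The ratio of the two suprema therefore tends to one. ∎

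## C A Bound Uniform in Space

Put $\vartheta=\min(\nu,1/2)$ and $v=v_\Omega$. Constants in this appendix do not depend on $x$. The Fourier representation of $k$ gives
$$\|k_x-k_{x'}\|\le C|x-x'|^\vartheta,\qquad\text{and hence}\qquad v(x)\le C\operatorname{dist}(x,\Omega)^{2\vartheta}.\tag{6}$$

**Lemma 11.** *If $|x-x'|\le1$, then $|v(x)-v(x')|\le C|x-x'|^{2\vartheta}$.*

*Proof.* Let $x\in\Omega^{\mathrm e}$ and $\ell=\min(1,\operatorname{dist}(x,\Omega))$. View $k$ as a function of one variable. A dyadic partition of frequencies gives
$$k=\sum_{j\ge0}2^{-2\nu j}\psi_j(2^j\,\cdot),$$
where the $\psi_j$ are even and bounded in Schwartz space.

Fix an even smooth cutoff $\psi$ that equals one near the origin and is supported in the ball of radius $1/2$. Define $k^\flat$ by multiplying the terms with $2^j\ell>1$ by $1-\psi(\cdot/\ell)$. Then $k^\flat$ is even and agrees with $k$ outside the ball of radius $\ell/2$.

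By scaling, the gradient of the $j$th term has $H$-norm at most $C2^{j(1-\nu)}$. For the modified terms, the rapid decay of $\psi_j$ gives an extra factor $(2^j\ell)^{-2}$. Summing, we obtain $\|\nabla k^\flat\|\le C\ell^{\vartheta-1}$.

For $x'$ near $x$, we have $v(x')=\kappa-\|Pk^\flat(\cdot-x')\|^2$. Since $\nabla k^\flat(0)=0$,
$$\partial_iv(x)=2\langle g_x,(\partial_ik^\flat)(\cdot-x)\rangle=-2\langle G_x,(\partial_ik^\flat)(\cdot-x)\rangle.$$
As $\|G_x\|^2=v(x)\le C\ell^{2\vartheta}$, it follows that $|\nabla v(x)|\le C\ell^{2\vartheta-1}$.

If $\operatorname{dist}(x,\Omega)>2|x-x'|$, integrate this bound along the segment from $x$ to $x'$. Otherwise, apply (6) at both points. ∎

The next proof obtains regularity by comparing translated domains, in the spirit of Savaré [21].

**Proposition 12.** *For $\tau\le1$, we have $\sup_{x\in\mathbb R^d}Q_\tau(g_x)\le C\tau^{\vartheta/s}$.*

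*Proof.* For small $h>0$, let $\Omega_h$ be the erosion of constant depth $h$. The map $\Psi(z,r)=(z,r+h\chi(r))$, extended by the identity, is a diffeomorphism of $\mathbb R^d$ that takes $\Omega$ onto $\Omega_h$. It satisfies $\|u\circ\Psi\|\le(1+Ch)\|u\|$, by the chain rule for integer orders and by interpolation in general.

Recall that $v_U(x)=\sup\{u(x)^2:\|u\|\le1,\ u|_U=0\}$. Hence $v_{\Omega_h}(\Psi(x))\le(1+Ch)v(x)$. Together with Lemma 11, this gives, for all $x$,
$$\|(P-P_{\Omega_h})k_x\|^2=v_{\Omega_h}(x)-v(x)\le Ch^{2\vartheta}.\tag{7}$$

Let $|\zeta|=h$. Then $\Omega_{2h}+\zeta\subset\Omega_h\subset\Omega+\zeta$. By stationarity and (7), we also have $\|(P_{\Omega+\zeta}-P_{\Omega_h})k_x\|\le Ch^\vartheta$. Since $g_x(\cdot-\zeta)=P_{\Omega+\zeta}k_{x+\zeta}$, combining these bounds with (6) yields
$$\|g_x(\cdot-\zeta)-g_x\|\le C|\zeta|^\vartheta.$$
Let $\Pi_j$ be the projection onto frequencies with $2^j\le(1+|\xi|^2)^{1/2}<2^{j+1}$. Averaging the squared translation bound over $|\zeta|\le c2^{-j}$ shows that $\|\Pi_jg_x\|\le C2^{-j\vartheta}$.

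Now set $h=\tau^{1/(2s)}$, and suppose that $\|u\|^2+\tau^{-1}\int_\Omega u^2p\le1$. By (4), $\|\Pi_j\tilde u\|\le C\min(1,(2^jh)^s)$. Since $s>\vartheta$,
$$|\langle g_x,u\rangle|=|\langle g_x,\tilde u\rangle|\le C\sum_{j\ge0}2^{-j\vartheta}\min\big(1,(2^jh)^s\big)\le Ch^\vartheta.$$
Squaring gives the claim. ∎

## D Proofs of the Main Results

We pass from $T$ to $\widehat T$ using the operator Bernstein inequality.

**Result C** ([22]; see also [5, Lemma 17]). *Let $Z_1,\dots,Z_N$ be independent, identically distributed, positive rank-one operators with $\|Z_i\|\le B$ and $0<c\le\|\mathbb EZ_1\|\le1$. Put $\Lambda=B\log(2+B)/N$. Then $\|N^{-1}\sum Z_i-\mathbb EZ_1\|=O_P(\sqrt\Lambda+\Lambda)$, with constants depending only on $c$.*

**Lemma 13.** *If $\tau\to0$ and $\liminf N\tau>0$, then $\widehat Q_\tau(g)=(1+o_P(1))Q_\tau(g)$ uniformly in $g\in PH$.*

*Proof.* Apply Result C to $Z_i=(T+\tau)^{-1/2}(k_{x_i}\otimes k_{x_i})(T+\tau)^{-1/2}$. Proposition 12 gives $\|Z_i\|=Q_\tau(g_{x_i})/\tau\le C\tau^{\vartheta/s-1}$, so $\Lambda\le C\tau^{\vartheta/s}\log(1/\tau)\to0$. Hence $\widehat T+\tau$ lies between $(1\pm o_P(1))(T+\tau)$ in the operator order. Inverting gives the claim. ∎

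The last ingredient is a Tauberian argument of Karamata type.

**Lemma 14.** *Let $g$ and $e$ be as in Lemma 5. Suppose that $Q_\tau(g)=(\beta+o(1))\tau^\alpha$ as $\tau\to0$, where $\beta\ge0$ and $0<\alpha<1$. Then, under (2),*
$$\mathbb E[e^2\mid\mathbf x]=\Big(\beta\,\frac{\sin\pi\alpha}{\pi}\,\mathcal I(\alpha)+o_P(1)\Big)\tau^\alpha.$$

*Proof.* Let $m'$ be the image of $\tau^{-\alpha}\frac\tau{\lambda+\tau}\,dm_g(\lambda)$ under $u=\lambda/\tau$, viewed as a finite measure on $[0,\infty]$. Under (2), $N\tau\to\infty$. So Lemma 13 gives, for every $c>0$,
$$\int\frac{c(1+u)}{u+c}\,dm'(u)=\tau^{-\alpha}\widehat Q_{c\tau}(g)\longrightarrow\beta c^\alpha\quad\text{in probability}.$$
The measure $\beta\frac{\sin\pi\alpha}{\pi}\frac{u^{\alpha-1}}{1+u}\,du$ has exactly these limiting integrals. The test functions include the constant $1$, and they span a dense subspace of $C[0,\infty]$ by partial fractions and the Stone–Weierstrass theorem. Hence $m'$ converges weakly, in probability, to this measure.

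By Lemma 5,
$$\tau^{-\alpha}\,\mathbb E[e^2\mid\mathbf x]=\int(1+u)\frac{u}{u+\tau_N/\tau}R_t(\tau u)^2\,dm'(u)+o_P(1).$$
On the support of $m'$, the integrand is at most $(1+u)\min(1,u^{-4})$. We have $\tau_N/\tau\to0$ and $t\,\omega(\tau u)=u(u+\tau_N/\tau)$. The integrand therefore converges to $(1+u)(1-e^{-u^2})^2u^{-4}$, locally uniformly on $(0,\infty)$. The limiting measure has no mass at $0$ or $\infty$, so the claim follows. ∎

**Proof of Theorem 1.** Part (a) follows from Proposition 10 and Lemma 14 with $\alpha=\nu/s$.

For (b), the penalized case of Proposition 9 with $h=\tau^{1/(2s)}$ gives the hypothesis of Lemma 14, with
$$\alpha=\frac1{2s},\qquad \beta=\frac1{\sin\pi\alpha}\int_{\partial\Omega}b^2p^{-\alpha}\,dS.$$
The sines cancel. Applying this to $g=g_x\pm g_{x'}$ and polarizing gives the covariance. ∎

**Proof of Proposition 2.** Let $g=\sum c_lg_{x'_l}$. In the eroded case, $S_h=\|(I-P_{\Omega_{h\rho}})g\|^2$. This is the variance of $\sum c_l(\mu_{\Omega_{h\rho}}-\mu_\Omega)(x'_l)$, so (a) follows from Proposition 9 by polarization.

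For (b), let $\zeta$ be a unit vector. Since $\Omega-h\zeta\supset\Omega_h$, part (a) with $\rho=1$ gives
$$v_\Omega(x+h\zeta)=v_{\Omega-h\zeta}(x)\le v_{\Omega_h}(x)=v_\Omega(x)+h\int_{\partial\Omega}b_x^2\,dS+o(h).$$
This proves the inequality.

Near any $x_0\in\Omega^{\mathrm e}$, we have $v_\Omega(x)=\kappa-\|P(\psi k_x)\|^2$, where $\psi\in C_c^\infty$ equals one on $\Omega$ and vanishes near $x_0$. The kernel is real analytic off the diagonal, so $v_\Omega$ is real analytic on $\Omega^{\mathrm e}$. It is positive there, since $H$ contains bump functions, and it tends to zero at $\partial\Omega$ by (6). It is therefore nonconstant on every component of $\Omega^{\mathrm e}$, and its critical set has measure zero. ∎

**Proof of Theorem 3.** Lemma 5, Lemma 13 and Proposition 12 give $\sup_x\mathcal E_t(x)\le C\tau^{\vartheta/s}$ with probability tending to one. For the lower bound, use Theorem 1(a) at any interior point when $\nu\le1/2$. When $\nu>1/2$, use Theorem 1(b) at a point where $b_x\not\equiv0$, which exists by Proposition 2(b). Finally, $\tau^{\vartheta/s}=(\gamma t)^{-\min(1,2\nu)/(4\nu+2d)}$. ∎

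**Proof of Theorem 4.** Form $\widehat T$ from the first $n$ inputs, and put $\tau_n=\sigma^2/n$. The posterior variance is
$$v_n(x)=\tau_n\langle k_x,(\widehat T+\tau_n)^{-1}k_x\rangle=v_\Omega(x)+\widehat Q_{\tau_n}(g_x),$$
where we used $\widehat TG_x=0$ and $G_x\perp PH$. Lemma 13 and Proposition 9 now give (3).

For the second claim, we may relabel so that the algorithm reads $y_1,\dots,y_n$. Let $\mu_n$ and $\mu_N$ be the posterior means given the first $n$ and all $N$ observations. Then $\mu_n(x)=\mathbb E[\mu_N(x)\mid\mathbf x,y_1,\dots,y_n]$. So $\mu_n(x)$ is the best approximation to $\mu_N(x)$ available to the algorithm, and its mean squared error is $v_n(x)-v_N(x)$. By (3), $v_N(x)-v_\Omega(x)=O_P(N^{-1/(2s)})=o_P(n^{-1/(2s)})$, which completes the proof. ∎
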